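\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\title[Weak Lyapunov functions of driving--driven SDEs]{A sharp stability threshold for driving--driven stochastic differential equations with a weak Lyapunov function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chu, Jiang, and Li expect a driving--driven stochastic differential equation to remain stochastically stable when its dissipation vanishes on a submanifold $M$, as long as the driving variable keeps pushing the driven variable off $M$. We determine how far this is true for coefficients of power growth and an elliptic driving variable with an exterior Lyapunov function. Let $k$, $\ell$, and $q$ be the growth exponents of the drift, of its derivative in the driving variable, and of the dissipation of $|x|^2$. Suppose that the dissipation vanishes quadratically on $M$ and that $m\ge1$ infinitesimal pushes suffice to leave $M$. We prove that all such systems have an invariant probability measure if and only if $\beta=q-m(3k-2\ell-1)$ is positive. For $\beta\le0$ we construct transient examples. For nondegenerate noise, convergence is exponential when $\beta\ge1$, and is stretched exponential with the optimal exponent $\beta/(2-\beta)$ when $0<\beta<1$. The threshold disappears for linearly damped systems with a homogeneous polynomial nonlinearity that preserves energy and volume and depends analytically on a driving variable on a torus. With nondegenerate additive noise, such a system is geometrically ergodic whenever every nonzero state can be steered off $M$.
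\end{abstract}
\maketitle

\section{Introduction}

A Lyapunov function for a stochastic differential equation (SDE) is often built from an energy. The construction is hardest when the energy is dissipated in only part of the phase space, because one must then show that the dynamics leaves the undamped states quickly enough. This paper asks when an auxiliary diffusion can force it to do so.

Consider the driving--driven system
\begin{equation}\label{SDE}
\begin{aligned}
\dd X_t&=f(X_t,Y_t)\,\dd t+\sigma_x(X_t)\,\dd B^x_t,\\
\dd Y_t&=g(X_t,Y_t)\,\dd t+\sigma_y(Y_t)\,\dd B^y_t .
\end{aligned}
\end{equation}
Extending a method of \cite{HLNS}, Chu, Jiang, and Li \cite{CJL} construct Lyapunov functions for \eqref{SDE} from a Feynman--Kac equation. They start from a function $V(x)$ whose growth rate is bounded by a function of $y$ that is negative on average. The first extension proposed in \cite[Section 6]{CJL} is to a \emph{weak} Lyapunov function, for which $\nabla V\cdot f$ vanishes on a submanifold $M$. The authors expect stochastic stability to persist, on the grounds that $Y_t$ does not let $X_t$ stay on $M$. They do not state precise hypotheses. We formulate the question for $V=|x|^2$ and coefficients of power growth, and we find the exact range of exponents in which the answer is positive.

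Write $M=\{\psi=0\}$, where $\psi$ behaves at infinity like a homogeneous function of degree zero. In outline, our hypotheses are
\begin{equation}\label{outline}
|f|\lesssim|x|^k,\qquad |\nabla_yf|\lesssim|x|^\ell,\qquad x\cdot f\le C_0-\gamma|x|^q|\psi(x)|^2,
\end{equation}
together with matching bounds on derivatives, and ellipticity and an exterior Lyapunov function for $Y_t$. We measure the ability of $Y_t$ to move $X_t$ off $M$ by the \emph{depth} $m$. This is the number of differentiations along the fields $\partial_{y_i}f$ needed to make $\psi$ nonzero, with differentiations along $f$ not counted. Assumption \ref{A1} gives the precise conditions. The relevant exponent is
\begin{equation}\label{beta}
\beta=q-m\kappa,\qquad\text{where }\kappa=3k-2\ell-1 .
\end{equation}

If $\beta>0$, an invariant probability measure exists. For nondegenerate $\sigma_x$, convergence to it takes place at the rate $\exp(-ct^{b/(2-b)})$, where $b=\min\{\beta,1\}$ (Theorem \ref{main}). Conversely, for all admissible exponents and every $m\ge1$, we construct a system on $\R^4\times\T$ that satisfies the same hypotheses and is transient if $\beta\le0$. If $0<\beta\le1$, its tails and its rate of convergence match the upper bounds up to the constants in the exponential (Theorem \ref{sharp}).

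For linear damping ($q=2$) and a driving term of linear growth ($\ell=1$), the condition $\beta>0$ reads $k<1+2/(3m)$. Thus one push is enough for every drift with $k<5/3$, but not for every drift with $k=5/3$. If the driving variable modulates the leading term ($\ell=k$), the condition is $k<1+2/m$. In general, the expectation of \cite{CJL} holds at every finite depth only when $k=\ell=1$.

A toy example gives a heuristic explanation of \eqref{beta}. Freeze $|x|=R$, put $\Omega=R^{k-1}$, and let two angular coordinates of $X_t$ evolve by
\begin{equation}\label{toy}
\dot u=-\Omega(u+v)+R^{\ell-1}\sin Y_t,\qquad \dot v=\Omega u .
\end{equation}
The driving variable pushes across $\{u=0\}$. However, $v$ integrates the error and cancels any constant push within a time $1/\Omega$. This is the integral action of control theory \cite{FW}. Only the increment of $Y_t$ over that time is felt, so $u$ has size $R^{\ell-k}\Omega^{-1/2}=R^{-\kappa/2}$. If $\psi$ is comparable to $u^m$, energy is dissipated at the rate $R^\beta$, while the noise supplies it at a constant rate. Our main estimate shows that no drift can cancel the pushes more effectively. To prove it, we couple up to $2^m$ copies of the system and take a mixed difference of $\psi$ over the copies.

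The field in \eqref{toy} contracts volume, and for $\ell=k$ this matters. Suppose that $f=F(x,y)-Ax$, where $F$ is a homogeneous polynomial in $x$ of degree at least two that preserves energy and volume and is analytic in $y\in\T^{d_2}$. Suppose also that $g$ is bounded and that $\sigma_x$ is constant and invertible. Theorem \ref{volume} gives geometric ergodicity as soon as each nonzero state can be steered out of $\ker A$, with no restriction on the depth or the degree. For $\ell<k$, preservation of volume is not sufficient (Proposition \ref{rot}).

The closest earlier work is that of Bedrossian and Liss \cite{BL} on quadratic systems with degenerate damping. We borrow from it the reduction of stability to a time-averaged lower bound on the dissipation, and the hypothesis of \cite[Theorem 1.1]{BL} corresponds to $m=0$. Invariant measures under randomly switched nonlinearities are constructed in \cite[Theorem 1.12]{BBCL}, for generic Euler-type coefficients resampled at discrete times, and in \cite{HerzogMattingly}, for random splittings of two fluid models. Those papers allow undamped equilibria common to all the switched fields, which we exclude. They do not treat a diffusive driving variable or identify a growth threshold. Slow dissipation caused by fast dynamics was discovered for oscillator chains by Hairer and Mattingly \cite{HM}. Hairer \cite{Hairer} found a critical temperature and stretched exponential rates in a related model, and we use his way of deducing lower bounds on convergence from tails. A nonexistence result for a degenerately damped Lorenz system appears in \cite{FGH}. The use of Fisher information in Theorem \ref{volume} is inspired by \cite{BBPS}.

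Section \ref{sec:prelim} collects the tools. The Lyapunov functions are constructed in Section \ref{sec:construction} and the counterexamples in Section \ref{sec:sharp}. Section \ref{sec:examples} contains three examples.

\section{Probability preliminaries}\label{sec:prelim}

Throughout, $X_t\in\R^{d_1}$ with $d_1\ge2$, and $Y_t\in\mathbb{Y}$, where $\mathbb{Y}$ is $\R^{d_2}$ or $\T^{d_2}$ and $\T=\R/2\pi\mathbb{Z}$. All coefficients are smooth, $B^x$ and $B^y$ are independent Wiener processes, and $\sigma_y(y)$ is an invertible square matrix for each $y$. We write $\LL$ for the generator and $P_t$ for the semigroup, and we identify vector fields with first-order differential operators. The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Drift conditions and stochastic stability}
We call \eqref{SDE} \emph{nondegenerate} if $\sigma_x\sigma_x^T$ is positive definite at every point. In that case the transition density is continuous and strictly positive. Hence compact sets satisfy the minorization condition, and invariant measures have full support. The next statement combines the Krylov--Bogoliubov argument with the drift criteria of \cite[Chapters 14 and 15]{MT} and, for $\theta>0$, of \cite[Section 2]{DFMS}.

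\begin{theorem}\label{harris}
Suppose that \eqref{SDE} is nonexplosive. Let $W\ge e$ be continuous with compact sublevel sets, and suppose that
\begin{equation}\label{drift}
P_TW\le W-c\,W(\log W)^{-\theta}+C\mathbf{1}_{\mathcal C}
\end{equation}
for some $T>0$, $\theta\ge0$, and compact set $\mathcal C$. Then an invariant probability measure exists, and $W(\log W)^{-\theta}$ is integrable for every such measure $\mu$. If the system is nondegenerate, then $\mu$ is unique and, for some $c'>0$,
\[
\|P_t(z,\cdot)-\mu\|_{TV}\le C(z)\exp\big(-c't^{1/(1+\theta)}\big)\qquad\text{for every }z=(x,y).
\]
\end{theorem}

\subsection{Changes of measure}
Let $\tilde\PP$ be obtained from $\PP$ by Girsanov's theorem, with an adapted drift $u_t$ on $[0,T]$ satisfying $|u_t|\le L$. The Cauchy--Schwarz inequality and the entropy inequality give, for every event $E$,
\begin{gather}
\PP(E)^2\le e^{L^2T}\,\tilde\PP(E),\qquad \tilde\PP(E)^2\le e^{L^2T}\,\PP(E),\label{CS}\\
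\tilde\PP(E)\log\frac1{\PP(E)}\le\log2+\frac12\tilde\E\int_0^T|u_t|^2\,\dd t.\label{entropy}
\end{gather}
Suppose that \eqref{SDE} is nonexplosive and that $g$ is bounded on $\R^{d_1}\times\mathcal K$ for each compact $\mathcal K\subset\mathbb Y$. Then, for every such $\mathcal K$ and every ball $O'\subset\mathbb Y$,
\begin{equation}\label{hit}
\inf\{\PP_{x,y}(Y_t\in O'):x\in\R^{d_1},\ y\in\mathcal K,\ 1\le t\le2\}>0 .
\end{equation}
Indeed, \eqref{CS} lets us remove $g$ until $Y_t$ leaves a large ball. The driftless diffusion killed outside that ball has a continuous and positive density.

\subsection{Stochastic flows}\label{sec:flow}
Let $\varsigma$ be a smooth, compactly supported matrix function. The equation $\dd\phi_s=\varsigma(\phi_s)\,\dd B_s$ generates a flow of smooth diffeomorphisms \cite[Chapter 4]{Kunita}. By the It\^o--Wentzell formula, if $\dd\xi_s=V_s(\xi_s)\,\dd s+\varsigma(\xi_s)\,\dd B_s$ for an adapted smooth field $V_s$, then $\phi_s^{-1}(\xi_s)$ solves the ordinary differential equation with field $(D\phi_s)^{-1}V_s\circ\phi_s$. If $\varsigma\to0$ in every $C^p$, with support in a fixed compact set, then $\sup_{s\le1}\|\phi_s-\mathrm{id}\|_{C^p}\to0$ in probability for every $p$. This follows from the usual moment estimates for the derivatives of the flow and the Sobolev embedding.

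\subsection{Response to several pulses}
The following deterministic lemma isolates one term of the Volterra expansion of a control system.

\begin{lem}\label{pulse}
Let $v,z_1,\dots,z_j$ be smooth vector fields and $\varphi$ a smooth real function on a closed ball $\mathcal B$ centered at $\xi_0$. Suppose that
\begin{equation}\label{word}
v^{n_0}z_1v^{n_1}\cdots z_jv^{n_j}\varphi(\xi_0)\ne0
\end{equation}
for some integers $n_a\ge0$. Then there are $c,\delta_0\in(0,1)$ and disjoint compact intervals $I_1<\dots<I_j<I$ in $(0,1)$, of positive length, with the following property.

Let $h_a$ be any smooth probability density supported in $I_a$. Let $\tilde v(s,\cdot)$, $\tilde z_a(s,\cdot)$, and $\tilde\varphi$ be within $\delta_0$ of $v$, $z_a$, and $\varphi$ in $C^{j+1}(\mathcal B)$, with continuous dependence on $s$. Let $|\tilde\xi_0-\xi_0|\le\delta_0$ and $0<\epsilon\le\delta_0$. For $S\subset\{1,\dots,j\}$, solve
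\[
\dot\xi^S=\tilde v(s,\xi^S)+\epsilon\sum_{a\in S}h_a(s)\tilde z_a(s,\xi^S),\qquad \xi^S_0=\tilde\xi_0 .
\]
Then each $\xi^S$ stays in the interior of $\mathcal B$ until time $\max I$, and $\max_S|\tilde\varphi(\xi^S_s)|\ge c\epsilon^j$ for every $s\in I$.
\end{lem}

\begin{proof}
Let $e^{tv}$ denote composition with the flow of $v$, and put
\[
K(t_0,\dots,t_j)=\big(e^{t_0v}z_1e^{t_1v}\cdots z_je^{t_jv}\varphi\big)(\xi_0).
\]
The quantity in \eqref{word} is a partial derivative of $K$ at the origin. Hence $K$ is nonzero at points with arbitrarily small positive coordinates. After changing the sign of $\varphi$ if necessary, we can choose $c$ and the intervals so that
\[
K(s_1,s_2-s_1,\dots,s-s_j)\ge2^{j+1}c\qquad\text{for }s_a\in I_a,\ s\in I .
\]
We take $\max I$ and $\delta_0$ small enough that all the trajectories below stay in the interior of $\mathcal B$.

For $\lambda\in[0,\delta_0]^j$, let $\xi^\lambda$ solve $\dot\xi=\tilde v+\sum_a\lambda_ah_a\tilde z_a$ from $\tilde\xi_0$. First take the unperturbed data $v,z_a,\varphi,\xi_0$. Variation of constants, applied once on each $I_a$, gives
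\[
\partial_{\lambda_1}\cdots\partial_{\lambda_j}\varphi(\xi_s^\lambda)\big|_{\lambda=0}=\int K(s_1,s_2-s_1,\dots,s-s_j)\prod_ah_a(s_a)\,\dd s_a\ge2^{j+1}c .
\]
Now apply Gronwall's inequality to the equation and to its variational equations up to order $j$. Passing to the perturbed data and to any $\lambda\in[0,\delta_0]^j$ changes this mixed derivative by at most $C\delta_0$. The constant depends on $h_a$ only through $\|h_a\|_{L^1}=1$. For small $\delta_0$, the mixed derivative is therefore at least $2^jc$. Integrating it over $[0,\epsilon]^j$ yields
\[
\sum_S(-1)^{j-|S|}\tilde\varphi(\xi^S_s)\ge2^jc\,\epsilon^j ,
\]
and the sum has $2^j$ terms.
\end{proof}

\section{Construction of Lyapunov functions}\label{sec:construction}

\subsection{Main theorem}
We call the exponents \emph{admissible} if
\[
k\ge1,\qquad \ell\le k,\qquad 0<q\le k+1,
\]
and $m$ is a nonnegative integer. Then $\kappa=(k-1)+2(k-\ell)\ge0$. Given $y_*\in\mathbb Y$, define vector fields on $\{|x|\ge1\}$ by
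\[
Z_0=|x|^{1-k}f(x,y_*)\cdot\nabla_x,\qquad Z_i=|x|^{1-\ell}\,\partial_{y_i}f(x,y_*)\cdot\nabla_x\quad(1\le i\le d_2).
\]
A \emph{word} is a product $Z_{i_1}\cdots Z_{i_p}$, possibly empty. Its \emph{depth} is the number of nonzero indices.

\begin{assumption}\label{A1}
The exponents are admissible. There are a smooth vector-valued function $\psi$ on $\R^{d_1}\setminus\{0\}$, a ball $O\subset\mathbb Y$ centered at $y_*$, and constants $C_0,\gamma,\lambda_0>0$ with the following properties.
\begin{enumerate}
\item[(A)] The function $D(x,y)=C_0-x\cdot f(x,y)$ is nonnegative, and $D\ge\gamma|x|^q|\psi(x)|^2$ for $|x|\ge1$.
\item[(B)] For $|x|\ge1$, $y\in O$, and every multi-index $\alpha$,
\[
|\partial^\alpha\psi|+|\partial^\alpha\sigma_x|+|x|^{-k}|\partial_x^\alpha f|+|x|^{-\ell}\big(|\partial_x^\alpha\nabla_yf|+|\partial_x^\alpha\nabla_y^2f|\big)\le C_\alpha|x|^{-|\alpha|}.
\]
\item[(C)] There is a finite set $\mathcal Z$ of words of depth at most $m$ such that
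\[
\liminf_{|x|\to\infty}\ \max_{Z\in\mathcal Z}|Z\psi(x)|>0 .
\]
\item[(D)] The field $g$ is bounded on $\R^{d_1}\times\mathcal K$ for each compact $\mathcal K$. There is a smooth function $\tilde U(y)\ge1$ with compact sublevel sets such that $\LL\tilde U\le C_0-\lambda_0\tilde U$ for all $(x,y)$.
\end{enumerate}
\end{assumption}

Condition (C) expresses that the driving variable pushes $X_t$ off $M=\{\psi=0\}$. It is a graded form of the observability conditions of control theory \cite{HK}, and it is required at a single state $y_*$. Section \ref{sec:analytic} derives it from the qualitative hypothesis for analytic fields. We do not require the dependence of $g$ on $x$ to vanish at infinity. On a torus, (D) says only that $g$ is bounded. The system is nonexplosive because $\LL(|x|^2+\tilde U)\le C$.

\begin{theorem}\label{main}
Suppose that Assumption \ref{A1} holds and that $\beta=q-m\kappa>0$. Put $b=\min\{\beta,1\}$. Then \eqref{drift} holds with $T=3$ and $\theta=2(1-b)/b$ for a smooth function $W\ge\exp(c|x|^b)$ with compact sublevel sets. An invariant probability measure exists, and every such measure satisfies
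\[
\mu(|x|\ge R)\le C\exp(-cR^b).
\]
If the system is nondegenerate, then $\mu$ is unique and
\[
\|P_t(z,\cdot)-\mu\|_{TV}\le C(z)\exp\big(-ct^{b/(2-b)}\big)\qquad\text{for every }z .
\]
\end{theorem}

The proof rests on two lemmas. The first bounds from below the distance by which the driving variable moves $X_t$ off $M$.

\begin{lem}\label{escape}
Under Assumption \ref{A1}, there is $c_1>0$ such that, if $R=|x|\ge1/c_1$, $|y-y_*|\le c_1$, and $\tau=R^{1-k}$, then
\begin{equation}\label{eq:escape}
\frac1\tau\int_0^\tau\PP_{x,y}\big(R/2\le|X_t|\le2R,\ |\psi(X_t)|^2\ge c_1R^{-m\kappa}\big)\,\dd t\ge c_1 .
\end{equation}
\end{lem}

\begin{proof}
It suffices to show that every sequence of initial points with $R\to\infty$ and $y\to y_*$ has a subsequence along which \eqref{eq:escape} holds with a fixed $c_1>0$. We omit the index of the sequence.

\medskip
{\bf Step 1}: Rescaling. Put
\[
v_R(\xi,y)=R^{-k}f(R\xi,y),\qquad z_{R,i}(\xi,y)=R^{-\ell}\partial_{y_i}f(R\xi,y),\qquad \psi_R(\xi)=\psi(R\xi).
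\]
Then $\sqrt\tau\,\partial_{y_i}v_R=R^{-\kappa/2}z_{R,i}$. With rescaled Wiener processes, the pair $\xi_s=X_{s\tau}/R$, $\hat Y_s=Y_{s\tau}$ solves
\begin{equation}\label{rescaled}
\begin{aligned}
\dd\xi&=v_R(\xi,\hat Y)\,\dd s+\sqrt\tau R^{-1}\sigma_x(R\xi)\,\dd B^x,\\
\dd\hat Y&=\tau g(R\xi,\hat Y)\,\dd s+\sqrt\tau\,\sigma_y(\hat Y)\,\dd B^y .
\end{aligned}
\end{equation}
Let $\mathcal A=\{1/2\le|\xi|\le2\}$. By (B) and $\ell\le k$, the maps $y\mapsto v_R(\cdot,y)$ and $y\mapsto z_{R,i}(\cdot,y)$ are bounded and Lipschitz from $O$ to each $C^p(\mathcal A)$, uniformly in $R$. Along a subsequence, $x/R\to\xi_0$, and $v_R(\cdot,y_*)$, $z_{R,i}(\cdot,y_*)$, $\psi_R$ converge in $C^\infty(\mathcal A)$ to limits $v$, $z_i$, $\psi_\infty$.

By (C), some word of depth at most $m$ in $|\xi|^{1-k}v$ and $|\xi|^{1-\ell}z_i$, applied to $\psi_\infty$, is nonzero at $\xi_0$. By the Leibniz rule, the same holds for a subword in $v$ and the $z_i$. Thus \eqref{word} holds for fields $z_{i_1},\dots,z_{i_j}$ with $j\le m$ and for a component $\varphi$ of $\psi_\infty$. Let $c$, $\delta_0$, $I_a$, and $I$ be given by Lemma \ref{pulse} on $\mathcal B=\{|\xi-\xi_0|\le1/4\}$.

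\medskip
{\bf Step 2}: A family of $2^j$ driving paths. Regard $O$ as a Euclidean ball, shrinking it if necessary. Extend $\sigma_y|_O$ to a smooth, compactly supported matrix function $\sigma$ on $\R^{d_2}$. Let $\delta\in(0,1)$ be a small constant, to be fixed in Step 3, and solve
\[
\dd Y^\emptyset=\sqrt\tau\,\sigma(Y^\emptyset)\,\dd B^y,\qquad Y_0^\emptyset=y .
\]
Since $\tau\le1$ and $y\to y_*$, ellipticity gives $p>0$ such that, for large $R$,
\begin{equation}\label{ev1}
\PP\Big(\sup_{s\le1}|Y^\emptyset_s-y_*|<\delta\Big)\ge3p .
\end{equation}

Choose intervals $J_a\subset I_a$ of a small length $\rho$, and smooth probability densities $h_a$ supported in $J_a$. Choose $\epsilon_0\in(0,\delta_0]$ with $2\epsilon_0\|h_a\|_\infty\le\delta$ for all $a$, and put $H_a=\epsilon_0\sqrt\tau\,h_a$. On $J_a$, let $N^a$ start from the basis vector $e_{i_a}$ and solve
\[
\dd N^a=\sqrt\tau\Big(\int_0^1(N^a\cdot\nabla)\sigma\big(Y^\emptyset+\vartheta H_aN^a\big)\,\dd\vartheta\Big)\dd B^y .
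\]
Extend $N^a$ by constants outside $J_a$. The coefficient is locally Lipschitz in $N^a$ and bounded by $C|N^a|$. Hence $\E\sup|N^a-e_{i_a}|^2\le C\rho$, with $C$ independent of $R$, $h_a$, and $\epsilon_0$. We fix $\rho$ so small that
\begin{equation}\label{ev2}
\PP\Big(\max_a\sup_s|N^a_s-e_{i_a}|\ge\delta\Big)\le p .
\end{equation}
The functions $h_a$ and the number $\epsilon_0$ are now fixed, independently of $R$.

For $S\subset\{1,\dots,j\}$, put $Y^S=Y^\emptyset+\sum_{a\in S}H_aN^a$. The $h_a$ have disjoint supports. It\^o's formula and the fundamental theorem of calculus therefore give the exact identities
\begin{align}
\dd Y^S&=\sqrt\tau\Big(\sigma(Y^S)\,\dd B^y+\epsilon_0\sum_{a\in S}h_a'N^a\,\dd s\Big),\label{YS}\\
v_R(\xi,Y_s^S)&=v_R(\xi,Y_s^\emptyset)+\epsilon\sum_{a\in S}h_a(s)\hat z_a(s,\xi),\label{vS}
\end{align}
where $\epsilon=\epsilon_0R^{-\kappa/2}\le\delta_0$ and
\[
\hat z_a(s,\xi)=\sum_i(N_s^a)_i\int_0^1z_{R,i}\big(\xi,Y_s^\emptyset+\vartheta H_a(s)N_s^a\big)\,\dd\vartheta .
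\]

\medskip
{\bf Step 3}: One of the copies moves away from $M$. Let $\xi^S$ solve the first equation of \eqref{rescaled} with $\hat Y=Y^S$. All copies use the same $B^x$ and start from $x/R$. Let $\zeta_S$ be the first time that $\xi^S$ leaves $\mathcal A$, or $Y^S$ leaves $O$, or some $|N^a|$ reaches $2$.

Let $\phi_s$ be the flow of the noise term in the first equation of \eqref{rescaled}, cut off outside a fixed neighborhood of $\mathcal A$. By (B) and Section \ref{sec:flow}, for large $R$ we have $\sup_{s\le1}\|\phi_s-\mathrm{id}\|_{C^{j+2}}<\delta$ with probability at least $1-p$. Together with \eqref{ev1} and \eqref{ev2}, this gives an event $E$ of probability at least $p$ on which all three suprema are smaller than $\delta$.

The process $\phi_s^{-1}(\xi^S_s)$ solves the ordinary differential equation whose field is the pullback of \eqref{vS} by $\phi_s$. On $E$, the pullbacks of $v_R(\cdot,Y^\emptyset_s)$, $\hat z_a(s,\cdot)$, and $\psi_R$ are within $C\delta+o(1)$ of $v$, $z_{i_a}$, and $\psi_\infty$ in $C^{j+1}(\mathcal B)$. Here $C$ depends only on the bounds in Step 1. Fix $\delta$ so that $C\delta<\delta_0/2$ and $2\delta$ is smaller than the radius of $O$. Lemma \ref{pulse} then applies on $E$ for large $R$. It shows that every $\zeta_S$ exceeds $\max I$ and that $\max_S|\psi_R(\xi^S_s)|\ge c\epsilon^j\ge c\epsilon^m$ for $s\in I$. Consequently, for each $s\in I$ there is an $S$ with
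\begin{equation}\label{onecopy}
\PP\big(\zeta_S>s,\ |\psi_R(\xi^S_s)|\ge c\epsilon^m\big)\ge2^{-m}p .
\end{equation}

\medskip
{\bf Step 4}: Return to the original equation. By (D), the process
\[
u_t=\mathbf 1_{\{t<\zeta_S\}}\,\sigma(Y^S_t)^{-1}\Big(\epsilon_0\sum_{a\in S}h_a'(t)N_t^a-\sqrt\tau\,g(R\xi^S_t,Y^S_t)\Big)
\]
is bounded uniformly in $R$. Change the measure so that $B^y+\int u\,\dd t$ is a Wiener process. By \eqref{YS}, the pair $(\xi^S,Y^S)$ then solves \eqref{rescaled} until $\zeta_S$. Pathwise uniqueness, \eqref{CS}, and \eqref{onecopy} give
\[
\PP_{x,y}\big(X_{s\tau}/R\in\mathcal A,\ |\psi(X_{s\tau})|\ge c\epsilon_0^mR^{-m\kappa/2}\big)\ge c'
\]
for all $s\in I$, with $c'>0$ independent of $R$ and $s$. Integration over $I$ proves \eqref{eq:escape}.
\end{proof}

\begin{lem}\label{loss}
Under the hypotheses of Theorem \ref{main}, for each compact $\mathcal K\subset\mathbb Y$ there are $K,c_2>0$ such that, for $y\in\mathcal K$ and all large $R=|x|$,
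\[
\mathcal E:=\E_{x,y}\int_0^{3\wedge\zeta}D(X_t,Y_t)\,\dd t\ge c_2R^b,\qquad \zeta=\inf\big\{t:\big||X_t|-R\big|\ge K\big\}.
\]
\end{lem}

\begin{proof}
Since $b\le1$, we may assume $\mathcal E\le R$. For $R\ge2K+2$, It\^o's formula for $|X_t|$ gives
\[
K\,\PP(\zeta\le3)\le\E\big||X_{3\wedge\zeta}|-R\big|\le C+2\mathcal E/R\le C+2,
\]
with $C$ independent of $K$. By \eqref{hit}, there is $p_0>0$ such that, for all large $K$,
\[
\PP\big(|Y_t-y_*|\le c_1,\ \zeta>t\big)\ge p_0\qquad(1\le t\le2).
\]
On this event, $|X_t|^{1-k}$ lies between $4^{1-k}\bar\tau$ and $\bar\tau=(R/2)^{1-k}\le1$. Let $G$ be the set where $|\psi|^2\ge c_1(2R)^{-m\kappa}$. The Markov property and Lemma \ref{escape} yield
\[
\frac1{\bar\tau}\int_0^{\bar\tau}\PP(X_{t+s}\in G)\,\dd s\ge4^{1-k}c_1p_0=:2p_1 .
\]
Integrating over $t\in[1,2]$ gives $\int_0^3\PP(X_t\in G)\,\dd t\ge2p_1$. Fix $K$ so large that $3\,\PP(\zeta\le3)\le p_1$. Then $\int_0^3\PP(X_t\in G,\ \zeta>3)\,\dd t\ge p_1$, and (A) gives $\mathcal E\ge cR^{q-m\kappa}\ge cR^b$.
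\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $\eta\in(0,1]$, define $r_\eta$ by $\eta br_\eta^b=2$, and put
\[
\varrho=(r_\eta^2+|x|^2)^{1/2},\qquad V=e^{\eta\varrho^b},\qquad \Phi=\varrho^{2b-2}V,\qquad W=V+\eta^2\Phi\tilde U .
\]
For a smooth nondecreasing function $\Theta$, condition (A) and the boundedness of $\sigma_x$ give
\[
\LL\Theta(\varrho)\le\Theta'(\varrho)\,\frac{C-D}{\varrho}+C\max\{\Theta''(\varrho),0\}.
\]
We have $\varrho\ge\varrho^b\ge1/\eta$. As functions of $\varrho$, therefore, $V''\le\eta^2\Phi$, $0\le\Phi'\le\eta\Phi$, and $\Phi''\le3\eta^2\Phi$. It follows that
\[
\LL V\le\big(C_1\eta^2-\eta b\varrho^{-b}D\big)\Phi,\qquad \LL\Phi\le C_1\eta^2\Phi,
\]
with $C_1$ independent of $\eta$. Take $C_1\eta^2\le\min\{\lambda_0/2,1/5\}$. Then $P_t\Phi\le2\Phi$ for $t\le3$, and $\LL(\Phi\tilde U)\le C_0\Phi-\frac{\lambda_0}2\Phi\tilde U$. Dynkin's formula, localization, and Fatou's lemma give
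\begin{equation}\label{PW}
P_3W-W\le\eta^2\Phi\,(C_2-2c_3\tilde U)-\eta b\,\E_{x,y}\int_0^3(\varrho^{-b}\Phi D)(X_t,Y_t)\,\dd t,
\end{equation}
where $C_2=6(C_0+C_1)$ and $2c_3=1-e^{-3\lambda_0/2}$.

Apply Lemma \ref{loss} to $\mathcal K=\{c_3\tilde U\le C_2\}$. This set, and hence $K$ and $c_2$, do not depend on $\eta$. Before time $\zeta$ we have $\Phi(X_t)\ge e^{-K}\Phi(x)$. We also have $\varrho(X_t)\le2|x|$ once $|x|$ is large, depending on $\eta$. For such $x$ and for $y\in\mathcal K$, the expectation in \eqref{PW} is thus at least $\frac12e^{-K}c_2\Phi(x)$.

Fix $\eta\le be^{-K}c_2/(2C_2)$. The term $C_2\eta^2\Phi$ in \eqref{PW} is absorbed by the expectation when $y\in\mathcal K$ and $|x|$ is large. It is absorbed by $c_3\eta^2\Phi\tilde U$ when $y\notin\mathcal K$. Hence
\[
P_3W\le W-c_3\eta^2\Phi\tilde U+C\mathbf 1_{\mathcal C}
\]
for a compact set $\mathcal C$. Since $\log W\ge\eta\varrho^b\ge2$, we have $W(\log W)^{-\theta}\le C\Phi\tilde U$ for $\theta=2(1-b)/b$. This proves \eqref{drift}. The remaining claims follow from Theorem \ref{harris}, because $1/(1+\theta)=b/(2-b)$.
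\end{proof}

\subsection{Special case: volume-preserving nonlinearities}
For the following class, the qualitative hypothesis suggested in \cite{CJL} is sufficient.

\begin{assumption}\label{A2}
We have $\mathbb Y=\T^{d_2}$, the field $g$ is bounded, and $\sigma_x$ is a constant invertible matrix. Moreover, $f(x,y)=F(x,y)-Ax$, where $A$ is symmetric and positive semidefinite, and the following conditions hold.
\begin{enumerate}
\item[(A)] The field $F_y=F(\cdot,y)$ is a homogeneous polynomial of degree $k\ge2$ whose coefficients are real analytic in $y$. It satisfies $x\cdot F_y=0$ and $\operatorname{div}F_y=0$.
\item[(B)] For each $x\ne0$, there is a piecewise constant path $y(t)$ such that the solution of $\dot x=F(x,y(t))$ starting from $x$ does not remain in $\ker A$.
\end{enumerate}
\end{assumption}

A composition of the flows of the fields $F_y$ is analytic in the flow times. Hence (B) is equivalent to the condition that, for each $x\ne0$,
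\begin{equation}\label{words2}
F_{y_1}\cdots F_{y_p}(Ax)\ne0\qquad\text{for some }p\ge0\text{ and }y_1,\dots,y_p .
\end{equation}

\begin{theorem}\label{volume}
Under Assumption \ref{A2}, there is a smooth function $W\ge e$ with compact sublevel sets such that $\LL W\le-W+C$. The system has a unique invariant probability measure and converges to it exponentially fast in total variation.
\end{theorem}

\begin{proof}
Write $\LL=\operatorname{div}(a\nabla)+\mathbf b\cdot\nabla$. Here $a$ is symmetric, bounded, and uniformly elliptic, and $\mathbf b=(f,\tilde g)$ with $\tilde g$ bounded. Let $\lambda=\lambda(L,L')>0$ be the principal Dirichlet eigenvalue of $-\LL$ on $\mathcal O=\{L<|x|<L'\}\times\T^{d_2}$. Let $\phi$ and $\phi^*$ be the positive eigenfunctions of the operator and its adjoint, normalized so that $\rho=\phi\phi^*$ has integral one. Both are smooth up to the boundary and, by Hopf's lemma, comparable to the distance from it. We refer to \cite{Pinsky} for these classical facts.

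\medskip
{\bf Step 1}: A bound on the Fisher information. Put $u=\nabla\log\phi$ and
\[
J=\rho\mathbf b+a(\phi^*\nabla\phi-\phi\nabla\phi^*)=\rho\mathbf b+2\rho\,au-a\nabla\rho .
\]
Then $\operatorname{div}J=\phi^*\LL\phi-\phi\LL^*\phi^*=0$, and $J$ vanishes on $\partial\mathcal O$. Hence
\begin{equation}\label{flux}
\int_{\mathcal O}J\cdot\nabla\varphi=0
\end{equation}
for every $\varphi$ that is smooth on $\overline{\mathcal O}$. The identity also holds for $\varphi=\log\phi$ and $\varphi=\log\rho$, since the boundary term at distance $\delta$ from $\partial\mathcal O$ is $O(\delta|\log\delta|)$.

The choice $\varphi=\log\phi$ gives $\int\rho\,au\cdot u=-\int\phi^*\LL\phi=\lambda$. For $\varphi=\log\rho$, we use $\int f\cdot\nabla_x\rho=-\int\rho\operatorname{div}_xf=\operatorname{tr}A$. The finite quantity $\mathcal I=\int\rho^{-1}a\nabla\rho\cdot\nabla\rho$ then satisfies
\[
\mathcal I=\int\mathbf b\cdot\nabla\rho+2\int au\cdot\nabla\rho\le\operatorname{tr}A+C\sqrt{\mathcal I}+2\sqrt{\lambda\mathcal I}.
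\]
Thus, whenever $\lambda\le3$, the Cauchy--Schwarz inequality and \eqref{flux} give
\begin{equation}\label{fisher}
\int\big(\rho|u|+|\nabla\rho|\big)\le C,\qquad \Big|\int\rho\,f\cdot\nabla_x\varphi\Big|\le C\sup_{\mathcal O}|\nabla\varphi|,
\end{equation}
with $C$ independent of $L$ and $L'$.

\medskip
{\bf Step 2}: There is an $L$ such that $\lambda(L,L')>3$ for all $L'>L$. Suppose not. Then \eqref{fisher} holds along a sequence with $L\to\infty$. Push $\rho$ forward by $(x,y)\mapsto(\omega,y)$, where $\omega=x/|x|$, and let $\nu$ be a weak limit on $\mathbb S^{d_1-1}\times\T^{d_2}$. Let $\bar\nu$ be its first marginal and $\Sigma=\operatorname{supp}\bar\nu$. We draw three conclusions from \eqref{fisher}.

First, the choice $\varphi=\log|x|$ gives $\int\omega\cdot A\omega\,\dd\nu=0$. Hence $\Sigma\subset\ker A$.

Second, take $\varphi=|x|^{1-k}h(\omega,y)$ with $h$ smooth. Then $|\nabla\varphi|=O(L^{1-k})$ and $f\cdot\nabla_x\varphi=(F_yh)(\omega,y)+O(L^{1-k})$. Thus $\int F_yh\,\dd\nu=0$, and $\nu$ is invariant under the flow of the field $(F(\omega,y),0)$.

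Third, $|\int\partial_{y_i}h\,\dd\nu|\le C\sup|h|$. Therefore translations of $\nu$ in $y$ are continuous in total variation, and $\nu$ is the limit in total variation of its mollifications in $y$. Each of these is absolutely continuous with respect to $\bar\nu\otimes\dd y$, so the same is true of $\nu$.

Now let $P$ be a polynomial that vanishes on $\Sigma$. By invariance, $(F_yP)(\omega)=0$ on $\operatorname{supp}\nu$. By absolute continuity, for $\bar\nu$-almost every $\omega$ the analytic function $y\mapsto(F_yP)(\omega)$ vanishes on a set of positive measure, and hence identically. So $F_yP$ vanishes on $\Sigma$ for every $y$. Iterating from the components of $Ax$ contradicts \eqref{words2} at any point of $\Sigma$.

\medskip
{\bf Step 3}: The Lyapunov function. As $L'\to\infty$, the eigenvalues decrease to some $\lambda_\infty\ge3$. Normalize the eigenfunctions at one point. Harnack's inequality and interior estimates give, along a subsequence, a positive solution of the Feynman--Kac equation
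\[
\LL\phi_\infty+\lambda_\infty\phi_\infty=0\qquad\text{on }\{|x|>L\}.
\]
Since $x\cdot f\le0$ and $\sigma_x$ is invertible, $\LL|x|^{-p}\ge0$ for some large $p$. The maximum principle gives $\phi_\infty\ge c(|x|^{-p}-(L')^{-p})$ on $\{L+1\le|x|\le L'\}$, with $c$ independent of $L'$. Hence $\phi_\infty\ge c|x|^{-p}$ for $|x|\ge L+1$.

On this set put $W=(\phi_\infty|x|^{2p})^{1/2}$, so that $W\ge c|x|^{p/2}$. The geometric mean is concave, so
\[
\frac{\LL W}{W}\le\frac12\Big(\frac{\LL\phi_\infty}{\phi_\infty}+\frac{\LL|x|^{2p}}{|x|^{2p}}\Big)\le-\frac32+\frac C{|x|^2}.
\]
Extend $W$ to a smooth positive function and multiply it by a constant. Then $W\ge e$ and $\LL W\le-W+C$, and Theorem \ref{harris} applies with $\theta=0$.
\end{proof}

\section{Sharpness of the threshold}\label{sec:sharp}

We now embed the toy example \eqref{toy} in an SDE. Write $x=(x_0,x_1,x_2,x_3)\in\R^4$ and $r=|x|$.

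\begin{theorem}\label{sharp}
Let $k,\ell,q,m$ be admissible, with $m\ge1$. There are $\gamma>0$ and a smooth field $f$ on $\R^4\times\T$, with $x\cdot f=-\gamma r^{q-2}x_3^2$ for $r\ge1$, such that
\begin{equation}\label{counter}
\dd X_t=f(X_t,Y_t)\,\dd t+\dd B_t^x,\qquad \dd Y_t=\dd B_t^y
\end{equation}
satisfies Assumption \ref{A1} with $\psi=x_3/r$ and has the following properties.
\begin{enumerate}
\item[(i)] If $\beta\le0$, then $|X_t|\to\infty$ almost surely from every initial point. In particular, there is no invariant probability measure.
\item[(ii)] If $0<\beta\le1$, then the invariant probability measure satisfies
\[
\mu(|x|\ge R)\ge\exp(-CR^\beta),\qquad \|P_t(z,\cdot)-\mu\|_{TV}\ge\exp\big(-Ct^{\beta/(2-\beta)}\big)
\]
for all large $R$ and, for each $z$, all large $t$.
\end{enumerate}
\end{theorem}

\subsection{The vector field}
On the hemisphere $\{x_0>0\}$ of $\mathbb S^3$, use the coordinates
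\[
u=x_1/x_0,\qquad v=x_2/x_0,\qquad w=x_3/x_0-u^m ,
\]
so that $\psi=(w+u^m)x_0/r$. Put
\[
\hat F=-(u+v)\partial_u+u\partial_v-w\partial_w,\qquad E(u,v)=u^2+uv+v^2,\qquad N=E(u,v)+w^2 .
\]
Then $\hat FE=-E$ and $(\partial_uE)^2\le4E$.

Take smooth cutoffs $\chi_1,\chi_2$ with compact support in the hemisphere, such that $\chi_1=1$ near $\{N\le10\}$ and $\chi_2=1$ near $\operatorname{supp}\chi_1$. Let $H$ be the spherical gradient of $\psi$, and set
\[
F=\chi_1\hat F+(1-\chi_1)H,\qquad G=\chi_2\,\partial_u .
\]
Extend $F$ and $G$ to fields that are homogeneous of degree one, and hence tangent to all spheres. For $r\ge1$, define
\begin{equation}\label{field}
f(x,y)=r^{k-1}F(x)+r^{\ell-1}\sin y\;G(x)-\gamma r^{q-2}x_3e_3 .
\end{equation}
For $r<1$, multiply this expression by a nonnegative radial cutoff that vanishes near the origin. Then $x\cdot f\le0$ everywhere.

Conditions (A), (B), and (D) of Assumption \ref{A1} are immediate. For (C), take $y_*=0$, so that $Z_1=G$ and $|Z_0\psi-F\psi|\le\gamma|\psi|$. On $\operatorname{supp}\chi_1$, the functions $\psi,G\psi,\dots,G^m\psi$ have no common zero, because $\partial_u^m(w+u^m)=m!$. Off this set, $F\psi=1-\psi^2$. Compactness of the sphere now gives (C).

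\subsection{Estimates in a cone}
Let $\Gamma=\{x_0>0,\ N\le10\}$, $\Omega=r^{k-1}$, and $a=r^{\ell-k}$. Put $\beta_+=\max\{\beta,0\}$ and
\[
\Xi=(N-9)_+^3,\qquad \tilde E=E(u,v-a\sin y),\qquad Q_p=\tilde E^{mp}+w^{2p}\quad(p=1,2).
\]
The function $\Xi$ will confine the process to $\Gamma$, and $Q_p$ will control the dissipation. We also need the generator with an added radial drift,
\begin{equation}\label{tilted}
\tilde\LL=\LL+h\,\partial_r,\qquad h=\gamma r^{q-1}\psi^2+\nu,
\end{equation}
where $\nu\in[0,2]$ is a constant.

\begin{lem}\label{cone}
There are $\gamma_0,r_0,C>0$ such that, for $\gamma\le\gamma_0$, $x\in\Gamma$, $r\ge r_0$, and $p=1,2$,
\[
\psi^{2p}\le CQ_p,\qquad \LL\Xi\le-\Xi+Cr^{-4},\qquad \LL Q_p\le\Omega\Big(-\frac12Q_p+Cr^{p(\beta_+-q)}\Big).
\]
The same estimates hold for $\tilde\LL$. The constant $C$ does not depend on $\gamma$ or $\nu$.
\end{lem}

\begin{proof}
The first estimate follows from $|\psi|\le|w|+|u|^m$ and $u^2\le C\tilde E$. In the coordinates $(r,u,v,w)$ on $\Gamma$,
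\begin{equation}\label{coords}
f\cdot\nabla_x=\Omega\big(\hat F+a\sin y\,\partial_u\big)-\gamma r^{q-2}\big((w+u^m)\partial_w+\psi^2r\partial_r\big).
\end{equation}
Here $a\le1\le\Omega$ and $r^{q-2}\le\Omega$. The functions $u,v,w,a$ are bounded, and their first and second $x$-derivatives are $O(r^{-1})$ and $O(r^{-2})$.

On $\{9\le N\le10\}$, for small $\gamma_0$ and large $r_0$,
\[
\tilde\LL N=\LL N\le\Omega\big(-N+2\sqrt N+C\gamma\big)+Cr^{-2}\le-1 .
\]
With $n=(N-9)_+\le1$, this gives $\tilde\LL\Xi=\LL\Xi\le-3n^2+Cnr^{-2}\le-\Xi+Cr^{-4}$.

We turn to $Q_p$. In the variables $(u,v-a\sin y,w)$, the first field in \eqref{coords} is $\Omega\hat F$. It therefore contributes at most $-\Omega Q_p$. Next, $|r\partial_rQ_p|\le Ca\tilde E^{mp-1/2}$. So the second field in \eqref{coords} and the field $h\partial_r$ each contribute at most
\[
C\gamma\Omega\big(|w|^{2p-1}|u|^m+\psi^2\tilde E^{mp-1/2}\big)+Ca\tilde E^{mp-1/2}.
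\]
The expression in parentheses is at most $CQ_p$, because $\tilde E$ is bounded and $mp-\frac12\ge m(p-1)$. The second-order terms contribute at most
\[
C\big(a\tilde E^{mp-1/2}+a^2\tilde E^{mp-1}+r^{-2}Q_p^{1-1/p}\big).
\]
By Young's inequality, for any given $C$ the last expression is at most
\[
\frac14\Omega Q_p+C'\Omega\Big((a^2/\Omega)^{mp}+(r^{-2}/\Omega)^p\Big).
\]
Finally, $(a^2/\Omega)^m=r^{\beta-q}$ and $r^{-2}/\Omega=r^{-k-1}\le r^{-q}$. The third estimate follows for small $\gamma_0$.
\end{proof}

\subsection{Transience and slow convergence}

\begin{proof}[Proof of Theorem \ref{sharp}]
{\bf Case 1}: $\beta\le0$. In dimension four,
\[
\LL r^{-1}=\gamma r^{q-3}\psi^2-\tfrac12r^{-3}.
\]
Put $\alpha=q-k-2\le-1$, so that $r^\alpha\Omega=r^{q-3}$. On $\Gamma$ we have $\LL r^\alpha\le Cr^\alpha(\gamma\Omega+r^{-2})$ and $|\nabla r^\alpha\cdot\nabla_xQ_1|\le Cr^{-3}$. For small $\gamma$ and $r\ge r_0$, Lemma \ref{cone} gives
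\[
\LL(r^\alpha Q_1)\le-\tfrac14r^{q-3}Q_1+Cr^{-3}.
\]
Choose $K$, independent of $\gamma$, with $4\psi^2\le KQ_1$. Set $\Psi=r^{-1}+K\gamma r^\alpha Q_1+\Xi$. Then
\[
\LL\Psi\le\big(-\tfrac12+C\gamma+Cr^{-1}\big)r^{-3}.
\]
Fix $\gamma$ so small that $\LL\Psi\le0$ on $\Gamma_1=\Gamma\cap\{r\ge r_1\}$ for all large $r_1$.

We have $\Psi\ge1/r_1$ on $\partial\Gamma_1$, whereas $\Psi\le C/r$ on $\{N<9\}$. By optional stopping, a process started in the open set $\{x_0>0,\ N<9,\ r>2Cr_1\}$ never reaches $\partial\Gamma_1$, with probability at least $1/2$. By nondegeneracy, a process started in $\{r\le r_1\}$ lies in that open set at time one with probability bounded below. The strong Markov property now shows that, almost surely, $X_t$ eventually leaves $\{r\le r_1\}$ for good. Since $r_1$ can be arbitrarily large, (i) follows.

\medskip
{\bf Case 2}: $0<\beta\le1$. Take $\gamma=\gamma_0$. For a constant $K$ to be chosen, put
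\[
\mathcal G_R=\big\{(x,y):x\in\Gamma,\ R\le r\le2R,\ \Xi\le\tfrac18,\ Q_2\le KR^{2(\beta-q)}\big\},\qquad T=R^{2-\beta}.
\]
We claim that, for large $R$,
\begin{equation}\label{climb}
P_T(z,\mathcal G_{2R})\ge\exp(-CR^\beta)\qquad\text{for all }z=(x,y)\in\mathcal G_R .
\end{equation}
Let $\zeta$ be the hitting time of the boundary of $\Gamma\cap\{R/2\le r\le5R\}$. Put $\nu=(3R-|x|)/T$, so that $0\le\nu\le2R^{\beta-1}\le2$. Let $\tilde\PP$ be the Girsanov transform under which the generator is \eqref{tilted} until $T\wedge\zeta$.

The added drift cancels the radial part of the damping. Under $\tilde\PP$, the radius therefore solves $\dd r=(\nu+\frac3{2r})\,\dd t+\dd B$ until $T\wedge\zeta$, for a scalar Wiener process $B$. Since $T=o(R^2)$, it stays within $R/4$ of $|x|+\nu t$ with probability $1-o(1)$. By Lemma \ref{cone}, the probability of reaching $\{N=10\}$, where $\Xi=1$, by time $T\wedge\zeta$ is at most $\frac18+CTR^{-4}$. The same lemma gives, for $t\le T$,
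\begin{equation}\label{moments}
\begin{aligned}
\tilde\E[\Xi(X_t);\zeta>t]&\le e^{-t}+CR^{-4},\\
\tilde\E[Q_2(X_t,Y_t);\zeta>t]&\le(Ke^{-t/2}+C)R^{2(\beta-q)},
\end{aligned}
\end{equation}
with $C$ independent of $K$. For the second line we used that $\Omega\ge1$ and that $\Omega$ is comparable to $R^{k-1}$ before $\zeta$.

Fix $K$ large. By Markov's inequality, the event $\{\zeta>T,\ (X_T,Y_T)\in\mathcal G_{2R}\}$ has $\tilde\PP$-probability at least $1/2$ for large $R$. Moreover, \eqref{moments} and $\psi^4\le CQ_2$ give
\[
\tilde\E\int_0^{T\wedge\zeta}h^2\,\dd t\le CTR^{2\beta-2}=CR^\beta .
\]
Now \eqref{entropy} proves \eqref{climb}.

By invariance, $\mu(\mathcal G_{2R})\ge\exp(-CR^\beta)\mu(\mathcal G_R)$. Each $\mathcal G_R$ has interior points with $u=v=w=y=0$, and so has positive measure. Iteration over dyadic radii gives $\mu(|x|\ge R)\ge\exp(-C_3R^\beta)$ for some $C_3$ and all large $R$.

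For the rate of convergence, fix $t>0$ and put $\Theta(s,x)=(t+s)^{-2}\exp\big(|x|^2/(2t+2s)\big)$. Then $\partial_s\Theta+\frac12\Delta_x\Theta=0$ and $f\cdot\nabla_x\Theta\le0$. Hence $\E_z\exp(|X_t|^2/4t)\le4\exp(|x|^2/2t)\le5$ for large $t$. It follows that
\[
\mu(|x|\ge R)-\PP_z(|X_t|\ge R)\ge\exp(-C_3R^\beta)-5\exp(-R^2/4t).
\]
With $R=(8C_3t)^{1/(2-\beta)}$, the right side is at least $\frac12\exp(-C_3R^\beta)$ for large $t$. This proves (ii).
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Analytic fields with linear damping}\label{sec:analytic}
Let $\mathbb Y=\T^{d_2}$, let $g$ be bounded, and let $\sigma_x$ be constant and invertible. For $|x|\ge1$, suppose that
\begin{equation}\label{affine}
f(x,y)=|x|^{k-1}F_0(x)+|x|^{\ell-1}\sum_{i=1}^{d_2}\sin(y_i)F_i(x)-Ax,
\end{equation}
where $k\ge1$, $\ell\le k$, and $A$ is symmetric and positive semidefinite. The fields $F_i$ are real analytic away from the origin, homogeneous of degree one, and tangent to spheres.

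\begin{cor}
Suppose that each nonzero point can be moved out of $\ker A$ by a composition of the flows of $F_0,\dots,F_{d_2}$. Then Assumption \ref{A1} holds with $q=2$ and a finite $m$ that does not depend on $k$ or $\ell$. The system is geometrically ergodic if $m(3k-2\ell-1)\le1$, and in particular if $k=\ell=1$.
\end{cor}

\begin{proof}
Take $\psi=Ax/|x|$ and $y_*=0$. Only (C) needs proof. By analyticity, at each point of the sphere some word in the $F_i$ is nonzero on $\psi$. By compactness, words of length at most some $m$ suffice. We have $Z_i=F_i$ for $i\ge1$, and $Z_0=F_0-|x|^{2-k}\psi\cdot\nabla_x$. By induction on the length, a word in the $Z_i$ and the same word in the $F_i$, both applied to $\psi$, differ by a combination of shorter words applied to $\psi$, with bounded coefficients. This triangular relation gives (C). The last claim follows from Theorem \ref{main}.
\end{proof}

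\subsection{A modulated energy cascade chain}
Let $x=(c_1,\dots,c_n)\in\mathbb C^n$ with $n\ge2$. Let $H_0$ be any real homogeneous quartic polynomial that is invariant under a common rotation of the phases. One choice is the Hamiltonian of the cascade model of \cite{CKSTT}, from which the three-mode example of \cite{CJL} is derived. Put
\[
H_1=\sum_{j<n}|c_j|^2(c_j\bar c_{j+1}+\bar c_jc_{j+1}).
\]
With a Brownian motion $Y_t$ on $\T$ and independent complex Wiener processes $B^j$, consider
\begin{equation}\label{chain}
\dd c_j=\Big[i\,\partial_{\bar c_j}\big(H_0+\varepsilon\sin(Y_t)H_1\big)-\gamma\mathbf 1_{\{j=n\}}c_j\Big]\dd t+\sigma_j\,\dd B^j_t .
\end{equation}
Every site is forced, and only the last site is damped.

\begin{cor}
Equation \eqref{chain} is geometrically ergodic for every $n\ge2$, every such $H_0$, and all $\varepsilon,\gamma,\sigma_1,\dots,\sigma_n>0$.
\end{cor}

\begin{proof}
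The Hamiltonian fields preserve volume and $|x|^2$, so it remains to check \eqref{words2}. The field of $H_1$ is a multiple of $F_{\pi/2}-F_0$. If \eqref{words2} fails at $x$, analyticity shows that the trajectory of $H_1$ from $x$ has $c_n\equiv0$. Along that trajectory, $c_j\equiv0$ implies $0=\dot c_j=i|c_{j-1}|^2c_{j-1}$ for $j\ge2$. Hence $x=0$, and Theorem \ref{volume} applies.
\end{proof}

\subsection{A volume-preserving system with a lower-order driving term}
The last example shows that Theorem \ref{volume} fails without homogeneity. Let $z=x_1+ix_2$, take $a,\gamma,\sigma,\varepsilon>0$, and consider the following system on $\R^3\times\T$:
\begin{equation}\label{rotating}
\begin{aligned}
\dd z&=\big[(ix_3-\gamma)z+ax_3e^{iY}\big]\dd t+\sigma\,(\dd B^1+i\,\dd B^2),\\
\dd x_3&=-a\operatorname{Re}(e^{-iY}z)\,\dd t+\sigma\,\dd B^3,\qquad \dd Y=\varepsilon\,\dd B^y .
\end{aligned}
\end{equation}
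Apart from the damping, the drift preserves energy and volume. The set $M$ is the $x_3$-axis. Away from the origin, both $f$ and $\partial_yf$ point out of $M$ for every $y$. Assumption \ref{A1} holds with $(k,\ell,q,m)=(2,1,2,1)$, so $\beta=-1$. In a rotating frame the system is of Lorenz type, and the argument below follows the approach of \cite{FGH,Hairer}.

\begin{prop}\label{rot}
Equation \eqref{rotating} has an invariant probability measure if $\sigma^2<a^2(2\gamma+\varepsilon^2)$, and has none if $\sigma^2>a^2(2\gamma+\varepsilon^2)$.
\end{prop}

\begin{proof}
Put $u+iv=e^{-iy}z$, $\gamma'=\gamma+\varepsilon^2/2$, and $\Lambda=\sigma^2-2a^2\gamma'$. Then
\[
\LL u=x_3(a-v)-\gamma'u,\qquad \LL v=x_3u-\gamma'v,\qquad \LL x_3^2=\sigma^2-2ax_3u .
\]
The function $J=1+u^2+(v-a)^2$ satisfies $\LL J=2\sigma^2-2\gamma|z|^2+2a\gamma'v$ and $|\nabla J|^2\le CJ$. Hence $\LL J^p\le C_p-\frac\gamma2J^p$ for every $p\ge1$. A direct computation gives
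\[
\LL H=\Lambda+O\Big(\frac J{1+|x_3|}\Big),\qquad\text{where }H=x_3^2+2av-\frac{2a\gamma'ux_3}{1+x_3^2}.
\]
Let $H_\pm=H\pm\delta J^2$ with $\delta>0$ small. If $\Lambda<0$, then $H_+$ tends to infinity and $\LL H_+\le\Lambda/2$ outside a compact set. The process is then positive recurrent \cite{Khasminskii}.

If $\Lambda>0$, then $\LL H_-\ge\Lambda/2$ outside a compact set, and hence on $\{H_->h_0\}$ for some $h_0$. Also, $|\LL H_-|\le CJ^2$ and $|\nabla H_-|^2\le C(|H_-|+J^3)$. Suppose that $\mu$ is an invariant probability measure. Then $\mu(J^3)<\infty$. For large $n$, take a smooth function $\Theta_n$ whose derivative vanishes outside $[h_0,2n]$, increases to $1$ on $[h_0,h_0+1]$, equals $1$ on $[h_0+1,n]$, and decreases with slope $O(1/n)$ on $[n,2n]$. The function $\Theta_n(H_-)$ is bounded and its image under $\LL$ is $\mu$-integrable. Therefore
\[
0=\int\LL\Theta_n(H_-)\,\dd\mu\ge\frac\Lambda2\,\mu(h_0+1\le H_-\le n)-C\int_{\{H_-\ge n\}}J^3\,\dd\mu .
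\]
Letting $n\to\infty$ gives $\mu(H_->h_0+1)=0$. This contradicts the full support of $\mu$.
\end{proof}

\section{Conclusion}

A driving variable that keeps the driven variable from remaining on $M$ does not always make a weak Lyapunov function sufficient for stability. Within Assumption \ref{A1}, with $m\ge1$, an invariant probability measure is guaranteed exactly when $q>m(3k-2\ell-1)$. The obstruction is a fast drift that tracks the driving variable and cancels its effect. Under Assumption \ref{A2}, a bound on the Fisher information rules out such tracking, and the expectation of \cite{CJL} holds at every depth.

Several questions remain. The fields in Theorem \ref{sharp} are smooth but not polynomial, and we do not know whether polynomial drifts have a better threshold. We have not treated states in $M$ that no path of the driving variable can move off $M$, where stability would have to come from the noise on $X_t$, as in \cite{BBCL}. Finally, the value of $\kappa$ reflects the Brownian scaling of $Y_t$. The toy example suggests that a smoother, hypoelliptic driving variable is easier to track and leads to a more restrictive condition.

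\begin{thebibliography}{99}

\bibitem{BBCL} J. Bedrossian, A. Blumenthal, K. Callis, and K. Liss, \emph{Existence of stationary measures for partially damped SDEs with generic, Euler-type nonlinearities}, arXiv:2407.16592 (2024).

\bibitem{BBPS} J. Bedrossian, A. Blumenthal, and S. Punshon-Smith, \emph{A regularity method for lower bounds on the Lyapunov exponent for stochastic differential equations}, Invent. Math. 227 (2022), 429--516.

\bibitem{BL} J. Bedrossian and K. Liss, \emph{Stationary measures for stochastic differential equations with degenerate damping}, Probab. Theory Related Fields 189 (2024), 101--178.

\bibitem{CJL} W. Chu, N. Jiang, and Y. Li, \emph{Constructing Lyapunov functions of stochastic differential equations by solving the Feynman--Kac equation}, arXiv:2611.39797 (2026).

\bibitem{CKSTT} J. Colliander, M. Keel, G. Staffilani, H. Takaoka, and T. Tao, \emph{Transfer of energy to high frequencies in the cubic defocusing nonlinear Schr\"odinger equation}, Invent. Math. 181 (2010), 39--113.

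\bibitem{DFMS} R. Douc, G. Fort, E. Moulines, and P. Soulier, \emph{Practical drift conditions for subgeometric rates of convergence}, Ann. Appl. Probab. 14 (2004), 1353--1377.

\bibitem{FGH} J. F\"oldes, N. E. Glatt-Holtz, and D. P. Herzog, \emph{Sensitivity of steady states in a degenerately damped stochastic Lorenz system}, Stoch. Dyn. 21 (2021).

\bibitem{FW} B. A. Francis and W. M. Wonham, \emph{The internal model principle of control theory}, Automatica 12 (1976), 457--465.

\bibitem{Hairer} M. Hairer, \emph{How hot can a heat bath get?}, Comm. Math. Phys. 292 (2009), 131--177.

\bibitem{HM} M. Hairer and J. C. Mattingly, \emph{Slow energy dissipation in anharmonic oscillator chains}, Comm. Pure Appl. Math. 62 (2009), 999--1032.

\bibitem{HLNS} Z. Hani, Y. Li, A. Nahmod, and G. Staffilani, \emph{Non-equilibrium steady state for a three-mode energy cascade model}, arXiv:2505.16018 (2025).

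\bibitem{HK} R. Hermann and A. J. Krener, \emph{Nonlinear controllability and observability}, IEEE Trans. Automat. Control 22 (1977), 728--740.

\bibitem{HerzogMattingly} D. P. Herzog and J. C. Mattingly, \emph{Phase space contraction of degenerately damped random splittings}, arXiv:2404.06465 (2024).

\bibitem{Khasminskii} R. Khasminskii, \emph{Stochastic Stability of Differential Equations}, 2nd ed., Springer, 2012.

\bibitem{Kunita} H. Kunita, \emph{Stochastic Flows and Stochastic Differential Equations}, Cambridge University Press, 1990.

\bibitem{MT} S. P. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, Springer, 1993.

\bibitem{Pinsky} R. G. Pinsky, \emph{Positive Harmonic Functions and Diffusion}, Cambridge University Press, 1995.

\end{thebibliography}

\end{document}
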